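# On the Probabilistic Continuous Complexity Conjecture for Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probabilistic continuous complexity conjecture asserts that the cost of solving a linear problem with probability $1-\delta$ tends to its worst case cost as $\delta\to0$. Kon's theorem gives this for nonvanishing measures. We determine exactly what remains true for log-concave measures whose support is the unit ball. The smallest possible limit of the $n^{th}$ probabilistic radius equals the worst case radius of a barycenter problem, and one measure attains it for all operators and all $n$. For symmetric measures this limit is Ismagilov's absolute width up to a factor of two, and its largest gap to the worst case has order $\sqrt n$. Without symmetry the gap has order $n$, up to logarithms and a doubling of cardinality. The conjecture fails for classical Sobolev embeddings, where even the exponent of the complexity changes.

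## 1. Introduction

In this paper we ask how far the agreement between probabilistic and worst case complexity depends on the underlying measure. Let $F$ be a separable infinite dimensional Banach space with closed unit ball $F_0$, and let $S$ be a bounded linear operator from $F$ to a Banach space $G$. We wish to approximate $Sf$, for $f\in F_0$, from $n$ adaptively chosen continuous linear functionals of $f$.

Let $R^{\rm wor}(n)$ be the minimal worst case error. Given a probability measure $\mu$ on $F_0$, let $R^{\rm prob}_\delta(n,\mu)$ be the minimal error when a set of measure $\delta$ may be ignored. This increases as $\delta$ decreases, and we write

$$R^{\rm prob}_{0+}(n,\mu)=\lim_{\delta\downarrow0}R^{\rm prob}_\delta(n,\mu).$$

At the level of information, the conjecture of [TWW, §8.5] is that this limit equals $R^{\rm wor}(n)$. Heinrich [H1] studied it for Sobolev embeddings with truncated Gaussian measures. Theorem 3 of Kon [K] states that it holds when $G$ is uniformly convex and $\mu$ is *nonvanishing*, meaning that its finite dimensional marginals and conditionals dominate Lebesgue measure. Kon also shows that a factor of two can be lost without uniform convexity, and that positivity on open sets is too weak a hypothesis on $\mu$. His example for the latter point has an atomic marginal.

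Log-concave measures are the natural extension of the Gaussian class, and they have no such irregularity. Let $\mathcal L$ be the class of log-concave probability measures with support $F_0$, and let $\mathcal L_{\rm sym}$ consist of those invariant under $f\mapsto-f$. Every finite dimensional marginal of a measure in $\mathcal L$ has a density which is positive and continuous inside the image of the ball. In finite dimension, such measures are equivalent to Lebesgue measure on the ball. Nevertheless the conjecture fails for them in infinite dimension, by an amount which we can identify exactly.

Write $R(n,S,A)$ for the minimal worst case error on a set $A$ (see Section 2). Consider the octahedron and the simplex

$$O_m=\Big\{\lambda\in\mathbb R^m:\sum|\lambda_i|\le1\Big\},\qquad \Delta_m=\{\lambda\in O_m:\lambda_i\ge0\text{ for all }i\}.$$

Define

$$\sigma_n(S)=\sup_{m,U}R(n,SU,O_m),\qquad \rho_n(S)=\sup_{m,U}R(n,SU,\Delta_m),\tag{1.1}$$

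where $U\lambda=\sum_{i\le m}\lambda_if_i$ with arbitrary $f_i\in F_0$. Thus $\rho_n$ measures how well the image of the barycenter of a mass distribution on $F_0$ can be found from $n$ of its integrals. We have $\rho_n\le\sigma_n\le R^{\rm wor}(n)$. Our main result is:

**Theorem 1:** *For every $G$, $S$ and $n\ge1$,*

$$\min_{\mu\in\mathcal L_{\rm sym}}R^{\rm prob}_{0+}(n,\mu)=\sigma_n(S),\qquad \min_{\mu\in\mathcal L}R^{\rm prob}_{0+}(n,\mu)=\rho_n(S).$$

*The minima are attained by measures $\mu_{\rm sym}$ and $\mu_+$ which depend only on $F$. Each is a nondegenerate Gaussian measure conditioned on a convex Borel set.*

The conditioning sets are dense in $F_0$ but are not closed, so these measures differ from the usual truncations of a Gaussian measure to the ball.

The symmetric quantity is essentially a classical one. Let $d_n(S)$ be the Kolmogorov $n$-width of $SF_0$ in $G$. The *absolute width* $d^a_n(S)$ of Ismagilov [I] is the infimum of the Kolmogorov $n$-widths of $SF_0$ in all Banach spaces containing $G$ isometrically; see also [OO].

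**Theorem 2:** *For every $S$ and $n\ge1$,*

$$d^a_n(S)\le\sigma_n(S)\le\min\{2d^a_n(S),\,d_n(S)\},\qquad R^{\rm wor}(n)\le2(1+\sqrt n)\,\sigma_n(S).$$

*If $F$ and $G$ are Hilbert spaces, then $\sigma_n(S)=R^{\rm wor}(n)$, so the conjecture holds for every $\mu\in\mathcal L_{\rm sym}$.*

Without symmetry the gap is larger, and the conjecture fails even between Hilbert spaces.

**Theorem 3:** (i) *For every $S$ and $n\ge1$,*
$$R^{\rm wor}(2n+3)\le16(n+2)\,\rho_n(S).$$

(ii) *There is an absolute constant $C$ such that for every $n\ge3$ some finite rank operator satisfies*
$$R^{\rm wor}(n^2)\ge\frac12,\qquad \rho_n(S)\le C\,\frac{\log^2n}{n}.$$

(iii) *Let $S$ be an orthogonal projection of rank $m>n\ge 1$ in $\ell_2$. Then $R^{\rm wor}(n)=1$, while*
$$1-\frac{n+2}{m}\le\rho_n(S)^2\le1-\frac{n-\lceil\log_2m\rceil}{m}.$$

These gaps occur for the standard problems of the theory. Let $W^s_p$ be the Sobolev–Slobodeckij space on $[0,1]$, and let $p'=p/(p-1)$.

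**Theorem 4:** (i) *For the embedding $W^s_2\to L_q$, with $s>1/2$ and $2<q\le\infty$,*
$$R^{\rm wor}(n)\asymp n^{-s+1/2-1/q},\qquad \sigma_n\asymp\rho_n\asymp n^{-s}.$$

(ii) *For the embedding $W^s_p\to L_\infty$, with $1<p<2$ and $1/p<s<1$,*
$$R^{\rm wor}(n)\asymp n^{-(s-1/p)p'/2},\qquad \sigma_n\asymp n^{-s+1/p-1/2},\qquad \rho_n\asymp n^{-s}.$$

**Remarks: 1.** Part (i) with $q=\infty$ shows that the order $\sqrt n$ in Theorem 2 is sharp. For $q<\infty$ the source is a Hilbert space, the target is uniformly convex, and $S$ is compact. Thus only the hypothesis on the measure separates this example from Kon's theorem.

**2.** In (i), the algorithms for $\mu_{\rm sym}$ can be taken linear, so the failure extends to full complexity in the model of [TWW]. For $W^1_2\to L_4$, the probabilistic complexity is $O(\epsilon^{-1})$ *uniformly in $\delta>0$*. The worst case complexity is at least of order $\epsilon^{-4/3}$.

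**3.** In (ii) all three exponents differ. For $p=4/3$ and $s=7/8$ they are $1/4$, $5/8$ and $7/8$.

Gains of order $\sqrt n$, and of order $n$ up to logarithms, are known for the expected error of randomized algorithms [H2, KW]. The gains here persist however small the failure probability is made. Adaption on nonsymmetric convex sets was studied by Novak [N]. Recently Krieg, Novak and Ullrich [KNU] bounded its advantage by $O(n)$, after doubling the cardinality, using inscribed simplices. Their method would also give a bound of the form in Theorem 3(i). The problem defining $\rho_n$ is the noise-free version of mean estimation by statistical queries [FGV]. Since our answers are exact, the lower bound in Theorem 3(iii) uses a different tool, Gromov's waist theorem.

## 2. Background and Definitions

All spaces are real. Our terminology follows [TWW] and [K].

**Definition 2.1:** An *adaptive information operator* of cardinality $n$ is a map $Nf=(y_1,\dots,y_n)$ with $y_i=L_if$, where $L_i\in F^*$ may depend arbitrarily on $y_1,\dots,y_{i-1}$. No measurability is assumed. For bounded $A\subset F$ put

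$$R(n,S,A)=\inf_N\sup_y\operatorname{Rad}S(A\cap N^{-1}(y)).$$

Here Rad is the Chebyshev radius in $G$, with $\operatorname{Rad}\emptyset=0$, and $R(0,S,A)=\operatorname{Rad}SA$. We define $R^{\rm wor}(n)=R(n,S,F_0)$ and

$$R^{\rm prob}_\delta(n,\mu)=\inf\{R(n,S,A):A\subseteq F_0\text{ Borel},\ \mu(A)\ge1-\delta\}.$$

The quantity $R(n,S,A)$ increases with $A$ and decreases with $n$. Separating the first functional from the others gives

$$R(n,S,A)=\inf_{L\in F^*}\sup_{y\in\mathbb R}R(n-1,S,A\cap L^{-1}(y)).\tag{2.1}$$

For $t>0$ and $w\in F$ we have

$$R(n,S,tA+w)=tR(n,S,A).\tag{2.2}$$

Suppose next that $T:F'\to F$ is continuous and affine, and that $S':F'\to G$ is bounded and linear. A linear functional of $Tx$ is a known constant plus a linear functional of $x$. Hence if $TA'\subseteq A$ and $\|S'x-STx\|\le\eta$ on $A'$, then

$$R(n,S',A')\le R(n,S,A)+\eta.\tag{2.3}$$

Let $c_n(S)$ be the Gelfand width, i.e., the infimum of $\|S|_W\|$ over closed subspaces $W$ of codimension at most $n$. We will use the standard bounds [TWW]

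$$c_n(S)\le R^{\rm wor}(n)\le2c_n(S).\tag{2.4}$$

The first is an equality if $F$ is a Hilbert space.

**Definition 2.2:** A Borel probability measure $\mu$ is *log-concave* if
$$\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$$
for all compact sets $A,B$ and $0<t<1$.

We recall the basic facts of Borell [B1, B2]. A measure on $F$ is log-concave if and only if its images under all continuous linear maps into finite dimensional spaces are log-concave. A measure on $\mathbb R^k$ is log-concave if and only if it has a log-concave density on the affine hull of its support. The class contains the Gaussian measures, and is closed under weak limits and under conditioning on convex Borel sets. We also use Prékopa's theorem that marginals of log-concave functions are log-concave.

**Definition 2.3:** The *Tukey depth region* of $\mu$ at level $\alpha>0$ is

$$D_\alpha(\mu)=\{x\in F:\ \mu\{f:\theta(f)\ge\theta(x)\}\ge\alpha\text{ for all }\theta\in F^*\}.$$

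It is an intersection of half-spaces, hence convex, and it is symmetric if $\mu$ is.

## 3. Depth Regions of Log-Concave Measures

We show here that an algorithm which succeeds with sufficiently high probability cannot do appreciably better than the worst case radius of a depth region. The main point is that depth is controlled under conditioning on the value of a functional.

**Lemma 3.1:** (a) *Let $q$ be a log-concave probability density on $\mathbb R$, with mass at least $t>0$ on each side of $y$. Then $q(y)\ge t\sup q$.*

(b) *Let $\mu$ be log-concave and concentrated on $F_0$, and let $C$ be a convex Borel set with $\mu(C)>0$. Then the barycenter of $\mu(\,\cdot\,|C)$ belongs to $D_{\mu(C)/e}(\mu)$.*

*Proof:* The distribution function $Q$ of $q$ is log-concave, so $q/Q$ is nonincreasing. For $z>y$ this gives $q(z)\le q(y)/Q(y)\le q(y)/t$. The case $z<y$ is symmetric, proving (a).

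For (b), apply to each functional Grünbaum's inequality $P(Y\ge EY)\ge1/e$, which holds for every log-concave real random variable $Y$ [LV]. $\square$

**Lemma 3.2:** *Let $\nu$ be a probability measure on $\mathbb R^2$ with log-concave density $\pi$, and let $(y_0,t_0)\in D_\alpha(\nu)$. Then*

$$\int_{t_0}^\infty\pi(y_0,t)\,dt\ge\frac{\alpha^2}{16}\int_{-\infty}^\infty\pi(y_0,t)\,dt.$$

*Proof:* We may assume $(y_0,t_0)=(0,0)$. Split the half-plane $\{t\ge\kappa y\}$ into its parts in $\{y>0\}$ and $\{y<0\}$. Their masses are continuous in $\kappa$. The first tends to zero as $\kappa\to+\infty$, and the second as $\kappa\to-\infty$. Choose $\kappa$ for which they are equal, and put

$$g(y)=\int_{\kappa y}^\infty\pi(y,t)\,dt,\qquad q(y)=\int_{-\infty}^\infty\pi(y,t)\,dt.$$

Both functions are log-concave, $g\le q$, and $\int g\ge\alpha$. Since $0$ is the median of $g/\int g$, Lemma 3.1(a) gives $g(0)\ge\frac12\sup g$.

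Let $I$ be the interval between the $\alpha/4$ and $1-\alpha/4$ quantiles of $q$. On $I$ we have $q\ge(\alpha/4)\sup q$, so $|I|\le4/(\alpha\sup q)$. Also $\int_Ig\ge\alpha/2$. Therefore $\sup g\ge(\alpha^2/8)\sup q$, and $g(0)\ge(\alpha^2/16)q(0)$. $\square$

**Lemma 3.3:** *Let $\mu$ be log-concave, and let $L\in F^*$ not be $\mu$-almost surely constant. Let $\mu_y$ be the conditional measures given $Lf=y$. For $\mu L^{-1}$-almost every $y$, the measure $\mu_y$ is log-concave and*

$$D_\alpha(\mu)\cap L^{-1}(y)\subseteq D_{\alpha^2/16}(\mu_y).$$

*Proof:* Since $F$ is separable, there is a countable set $\Theta\subset F^*$ such that every functional is a pointwise limit of a sequence from $\Theta$. For $\theta_1,\dots,\theta_k\in\Theta$, the law of $(L,\theta_1,\dots,\theta_k)$ has a log-concave density on an affine subspace. For almost every $y$, its normalized section at $y$ gives the law of $(\theta_1,\dots,\theta_k)$ under $\mu_y$.

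Fix $y$ outside the countably many exceptional null sets. Passing to weak limits shows that all finite dimensional images of $\mu_y$ are log-concave. Hence $\mu_y$ is log-concave.

Let $x\in D_\alpha(\mu)$ with $Lx=y$, and let $\theta\in\Theta$. If $(L,\theta)$ has a planar density, then Lemma 3.2 gives

$$\mu_y\{\theta\ge\theta(x)\}\ge\alpha^2/16.\tag{3.1}$$

Otherwise $\theta=aL+b$ almost surely, for some constants $a,b$. The depth condition for $\pm(\theta-aL)$ forces $\theta(x)=ay+b$, and the probability in (3.1) is one.

Finally, if $\theta_k\to\theta$ pointwise, then
$$\limsup_k\{\theta_k\ge\theta_k(x)\}\subseteq\{\theta\ge\theta(x)\}.$$
Fatou's lemma extends (3.1) to all $\theta\in F^*$. $\square$

**Proposition 3.4:** *Let $n\ge0$, $0<\alpha\le1/(3e)$ and $0<\eta<1$. There is a number $\delta(n,\alpha,\eta)>0$ with the following property. If $\mu$ is any log-concave probability measure concentrated on $F_0$, and $A\subseteq F_0$ is Borel with $\mu(A)>1-\delta(n,\alpha,\eta)$, then*

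$$R(n,S,A)\ge(1-\eta)^nR(n,S,D_\alpha(\mu)).$$

*Proof:* We use induction on $n$, and write $D=D_\alpha(\mu)$. For $n=0$ take $\delta=\alpha$. A point outside the closed convex hull of $A$ lies in a closed half-space disjoint from $A$, and so is not in $D$. Thus $D\subseteq\overline{\rm conv}\,A$, which proves this case.

For $n\ge1$ put
$$\beta=\alpha^2/16,\qquad \delta'=\delta(n-1,\beta,\eta),\qquad \delta(n,\alpha,\eta)=\alpha\eta\delta'/3.$$
By (2.1), it suffices to prove for each $L\in F^*$ that

$$\sup_yR(n-1,S,A\cap L^{-1}(y))\ge(1-\eta)^nR(n,S,D).\tag{3.2}$$

If $L$ is almost surely equal to some $y$, this follows by applying the induction hypothesis to $\mu$ and $A\cap L^{-1}(y)$, since $D\subseteq D_\beta(\mu)$.

Otherwise $L$ has a log-concave density $q$. Let $a<b$ be its $1/3$ and $2/3$ quantiles. By Lemma 3.1(b), the barycenters of $\mu$ conditioned on $\{L\le a\}$ and on $\{L\ge b\}$ belong to $D$. Hence $[a,b]\subseteq L(D)$.

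Fix any $y_0\in L(D)$, and consider the interval

$$J=(1-\eta)y_0+\eta[a,b]\subseteq L(D).$$

By Lemma 3.1(a), $q\ge\alpha\sup q$ on $J$. Since $b-a\ge1/(3\sup q)$, it follows that $\int_Jq\ge\alpha\eta/3$. On the other hand, by Markov's inequality the set of $y$ with $\mu_y(A)\le1-\delta'$ has probability less than $\alpha\eta/3$. We can therefore choose $y\in J$ such that $\mu_y(A)>1-\delta'$, the conclusions of Lemma 3.3 hold, and $\mu_y$ is concentrated on $F_0\cap L^{-1}(y)$.

Write $y=(1-\eta)y_0+\eta Lw$ with $w\in D$. Then

$$(1-\eta)\big(D\cap L^{-1}(y_0)\big)+\eta w\subseteq D\cap L^{-1}(y)\subseteq D_\beta(\mu_y).$$

The induction hypothesis for $\mu_y$, together with (2.2), gives

$$R(n-1,S,A\cap L^{-1}(y))\ge(1-\eta)^nR(n-1,S,D\cap L^{-1}(y_0)).$$

Taking the supremum over $y_0$ and using (2.1) for $D$ proves (3.2). $\square$

Letting $\delta\to0$ and then $\eta\to0$, we obtain

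$$R^{\rm prob}_{0+}(n,\mu)\ge\sup_{\alpha>0}R(n,S,D_\alpha(\mu)).\tag{3.3}$$

## 4. Proof of Theorem 1

*The lower bounds.* Let $\mu\in\mathcal L$, let $U\lambda=\sum_{i\le m}\lambda_if_i$ be as in (1.1), and put $f_0=0$. Given $\eta>0$, let $x_i$ be the barycenter of $\mu$ conditioned on the closed ball of radius $\eta$ about $f_i$. These balls have positive measure, because the support of $\mu$ is $F_0$. We have $\|x_i-f_i\|\le\eta$, and by Lemma 3.1(b) the points $x_0,\dots,x_m$ lie in a common region $D_\alpha(\mu)$.

The affine map
$$T\lambda=\Big(1-\sum_{i=1}^m\lambda_i\Big)x_0+\sum_{i=1}^m\lambda_ix_i$$
takes $\Delta_m$ into $D_\alpha(\mu)$, and $\|T\lambda-U\lambda\|\le\eta$ on $\Delta_m$. By (2.3) and (3.3),

$$R(n,SU,\Delta_m)\le R^{\rm prob}_{0+}(n,\mu)+\eta\|S\|.$$

Thus $R^{\rm prob}_{0+}(n,\mu)\ge\rho_n(S)$. If $\mu$ is symmetric, then $\lambda\mapsto\sum_{i=1}^m\lambda_ix_i$ takes $O_m$ into $D_\alpha(\mu)$. The same argument then gives the lower bound $\sigma_n(S)$.

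*Construction of the measures.* The idea is to represent $f$ as a random combination of a dense sequence in the ball, with coefficients decreasing so quickly that linear functionals of $f$ can recover them.

Since $F$ is separable and infinite dimensional, there is a linearly independent sequence $(u_i)$ dense in $F_0$. For $j\le M$ choose $L_{j,M}\in F^*$ such that $L_{j,M}u_j=1$ and $L_{j,M}u_i=0$ for the other $i\le M$. Choose a nondecreasing sequence $K_M\ge1$ with $\|L_{j,M}\|\le K_M$, and put $w_i=4^{-i}/K_i$.

Let $g_i$ be independent standard normal variables. Take $b_i=0$ for the construction of $\mu_{\rm sym}$, and $b_i=i$ for that of $\mu_+$. Define

$$\xi_i=w_i(g_i+b_i),\qquad X=\sum_i\xi_iu_i.$$

Almost surely $|g_i|\le i$ for all large $i$, so the series converges absolutely. The vector $X$ is Gaussian, and it is nondegenerate because no nonzero functional annihilates all the $u_i$. Almost surely, for all large $M$,

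$$|L_{j,M}X-\xi_j|\le K_M\sum_{i>M}|\xi_i|\le\sum_{i>M}2i\,4^{-i}\xrightarrow[M\to\infty]{}0.\tag{4.1}$$

Let $C$ consist of those $f\in F_0$ for which all the limits $\lambda_j(f)=\lim_ML_{j,M}f$ exist and $\sum_j|\lambda_j(f)|\le1$. For $\mu_+$, require in addition that every $\lambda_j(f)\ge0$. This is a convex Borel set. By (4.1), the event $X\in C$ agrees almost surely with the event that $(\xi_j)$ satisfies the same inequalities. We define our measure $\mu$ to be the law of $X$ conditioned on $X\in C$.

We must check that this event has positive probability and that the support of $\mu$ is $F_0$. Fix $j$ and $0<\eta<1/2$, and choose $M\ge j$ with $\sum_{i>M}2iw_i<\eta/2$. By independence, the conditions

$$1-2\eta<\xi_j<1-\eta,\qquad 0<\xi_i<\frac{\eta}{2M}\quad(i\le M,\ i\ne j),\qquad |g_i|\le i\quad(i>M)$$

hold simultaneously with positive probability. They imply $X\in C$ and $\|X-u_j\|\le3\eta$. Thus $\mu$ is defined, and its support contains every $u_j$. Hence $\mu\in\mathcal L$, and $\mu$ is symmetric when $b_i=0$.

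*The upper bounds.* Put $P_m=O_m$ and $r=\sigma_n(S)$ for $\mu_{\rm sym}$. Put $P_m=\Delta_m$ and $r=\rho_n(S)$ for $\mu_+$. Fix $\delta,\eta>0$. All probabilities below are conditional on $X\in C$.

Choose $m$ so that $\sum_{i>m}|\xi_i|\le\eta/2$ with probability at least $1-\delta/2$, and let $U\lambda=\sum_{i\le m}\lambda_iu_i$. Let $P'$ be the dilation of $P_m$ by $1+\eta$ about an interior point, so that $P'$ is a neighborhood of $P_m$. For $M\ge m$ put $Bf=(L_{1,M}f,\dots,L_{m,M}f)$.

By (4.1), $BX$ converges almost surely to $(\xi_1,\dots,\xi_m)\in P_m$ as $M\to\infty$. For large $M$, the closed set

$$A=\{f\in F_0:\ Bf\in P',\ \|f-UBf\|\le\eta\}\tag{4.2}$$

therefore has $\mu(A)\ge1-\delta$. By (2.3) and (2.2),

$$R(n,S,A)\le R(n,SU,P')+\eta\|S\|\le(1+\eta)r+\eta\|S\|.$$

Note that the vector $Bf$ is never computed. Only $n$ linear functionals of it are used, and each is a single element of $F^*$ applied to $f$. Letting $\eta\to0$ gives $R^{\rm prob}_\delta(n,\mu)\le r$ for every $\delta>0$. $\square$

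## 5. Absolute Widths and the Proof of Theorem 2

Let $Z$ be a Banach space containing $G$. Suppose every point of $SF_0$ is within $r$ of a subspace $V\subseteq Z$ of dimension at most $n$. Given $U$ as in (1.1), choose $v_i\in V$ with $\|Sf_i-v_i\|\le r$. Then

$$\Big\|SU\lambda-\sum\lambda_iv_i\Big\|\le r\|\lambda\|_1.\tag{5.1}$$

The map $\lambda\mapsto\sum\lambda_iv_i$ is information of cardinality at most $n$. The images of its fibers in $O_m$ have diameter at most $2r$, and radius at most $r$ if $Z=G$. This proves $\sigma_n\le\min\{2d_n^a,d_n\}$.

When $Z=G$, we may combine (5.1) with (4.2), taking $P'=(1+\eta)O_m$. This gives the linear algorithm $f\mapsto\sum(Bf)_iv_i$ of rank at most $n$, as asserted in Remark 2.

Conversely, let $r>\sigma_n(S)$, and let $\Gamma$ be the unit ball of $G^*$. Given $f_1,\dots,f_m\in F_0$, take information on $O_m$ with radius less than $r$. Its fiber through zero is $O_m\cap W$, where $W$ is a subspace of codimension at most $n$. This fiber is symmetric, so $\|SU\lambda\|\le r\|\lambda\|_1$ on $W$.

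By the Hahn–Banach theorem, for each $\theta\in\Gamma$ the vector $(\theta(Sf_i))_i\in\ell_\infty^m$ is within $r$ of an element of $W^\perp$. That element has norm at most $\|S\|+r$. Expand it in an Auerbach basis of $W^\perp$, adding zero terms if necessary. We obtain numbers $|a_j(\theta)|\le\|S\|+r$ and $|v_j(f)|\le1$ such that

$$\Big|\theta(Sf)-\sum_{j=1}^na_j(\theta)v_j(f)\Big|\le r\tag{5.2}$$

for all $\theta\in\Gamma$ and $f\in\{f_1,\dots,f_m\}$. These are closed conditions on a product of compact intervals. By Tychonoff's theorem, they can be satisfied simultaneously for all $f\in F_0$.

Let $J:G\to\ell_\infty(\Gamma)$ be the canonical isometry. By (5.2), $JSF_0$ lies within $r$ of $V=\operatorname{span}\{a_1,\dots,a_n\}$. Hence $d^a_n\le\sigma_n$.

By the Kadec–Snobar theorem there is a projection $P$ of $\ell_\infty(\Gamma)$ onto $V$ with $\|P\|\le\sqrt n$. Suppose $f\in F_0$ and $PJSf=0$, and choose $v\in V$ within $r$ of $JSf$. Then
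$$\|Sf\|=\|(I-P)(JSf-v)\|\le(1+\sqrt n)r.$$
Thus $c_n(S)\le(1+\sqrt n)\sigma_n(S)$, and (2.4) gives the stated bound.

Finally, let $F$ and $G$ be Hilbert spaces, and let $0<r<c_n(S)=R^{\rm wor}(n)$. The spectral theorem gives an $(n+1)$-dimensional subspace on which $\|Sf\|\ge r\|f\|$. So $SF_0$ contains the ball of radius $r$ of an $(n+1)$-dimensional subspace of $G$. By the Krein–Krasnoselskii–Milman theorem, such a ball has Kolmogorov $n$-width $r$ in every ambient Banach space [P, Chapter II]. Therefore $\sigma_n\ge d_n^a\ge R^{\rm wor}(n)$, and equality follows. $\square$

## 6. Barycenters and the Proof of Theorem 3

We require Gromov's waist theorem [G], in the form proved in [M]. *If $a:\mathbb S^d\to\mathbb R^n$ is continuous and $n\le d$, then some fiber of $a$ has, for every $t>0$, a geodesic $t$-neighborhood with measure at least that of the $t$-neighborhood of an equatorial $\mathbb S^{d-n}$.*

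**Definition 6.1:** The *Hilbert number* $h_m(S)$ is the supremum of the smallest singular value of $BSA$, over linear contractions $A:\ell_2^m\to F$ and $B:G\to\ell_2^m$.

**Lemma 6.1:** *If $n\ge1$ and $m\ge n+3$, then*
$$\rho_n(S)\ge\Big(1-\frac{n+2}{m}\Big)^{1/2}h_m(S).$$

*Proof:* Composition with contractions does not increase $\rho_n$. A matrix with smallest singular value $h$ becomes $hI$ after composition with a contraction. It therefore suffices to treat the identity of $\ell_2^m$, for which (1.1) still makes sense.

Partition $\mathbb S^{m-1}$ into $M$ Borel sets of diameter at most $\eta$. Choose a point $x_i$ in each, and let $\lambda_i^0$ be its normalized measure. Let $r>\rho_n$, and take information on $\Delta_M$ which determines $\sum\lambda_ix_i$ with radius less than $r$.

Let $N':\mathbb R^M\to\mathbb R^n$ be the linear map formed by the functionals used at the input $\lambda^0$, and put $b_i=N'(e_i-\lambda^0)$. Every probability vector $\lambda$ with $\sum\lambda_ib_i=0$ produces the same information as $\lambda^0$. The barycenters of all such vectors therefore lie in a ball of radius less than $r$, with some center $g$.

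Let $H$ be a linear hyperplane orthogonal to $g$, and let $\Sigma\cong\mathbb S^{m-2}$ be its unit sphere. For each $\theta\in\Sigma$, the maximum of $\sum\lambda_i\langle\theta,x_i\rangle$ over these probability vectors is less than $r$. By linear programming duality, there is $a\in\mathbb R^n$ with

$$\langle\theta,x_i\rangle<r+\langle a,b_i\rangle\qquad(1\le i\le M).\tag{6.1}$$

Condition (6.1) is convex in $a$ and open in $\theta$. A partition of unity therefore gives a continuous choice $a:\Sigma\to\mathbb R^n$. Let $\Theta=a^{-1}(z)$ be the fiber supplied by the waist theorem, and put
$$\psi(x)=\max_{\theta\in\Theta}\langle\theta,x\rangle.$$

By (6.1), $\psi(x_i)\le r+\langle z,b_i\rangle$. Average this with the weights $\lambda_i^0$. Since $\sum\lambda_i^0b_i=0$ and $\psi$ is 1-Lipschitz, the mean of $\psi$ on $\mathbb S^{m-1}$ is at most $r+\eta$.

On $\Sigma$, however, $\psi$ is the cosine of the distance to $\Theta$. By the waist theorem, its mean on $\Sigma$ is at least the mean length of the projection onto a subspace of $H$ of dimension $m-n-1$. Let $Z_k$ denote a standard Gaussian vector in $\mathbb R^k$. Since $\psi$ is positively homogeneous and depends only on the projection onto $H$,

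$$E\psi(Z_m)\ge E\|Z_{m-n-1}\|_2\ge\sqrt{m-n-2}.$$

The last step uses $\operatorname{Var}\|Z_k\|_2\le1$. Dividing by $E\|Z_m\|_2\le\sqrt m$ shows that the mean of $\psi$ on $\mathbb S^{m-1}$ is at least $\sqrt{(m-n-2)/m}$. Now let $\eta\to0$ and $r\downarrow\rho_n$. $\square$

The next lemma and its determinant method come from Ullrich [U]; see also [KNU, §2]. We include the short argument.

**Lemma 6.2:** *For $k\ge2$, we have $c_{k-1}(S)\le ek\,h_k(S)$.*

*Proof:* We may assume that $S$ has rank at least $k$. Let $V_j$ be the supremum of $|\det BSA|$ over contractions $A:\ell_2^j\to F$ and $B:G\to\ell_2^j$. Then $V_{k-1}>0$. Separating the smallest singular value from the others gives $V_k\le h_kV_{k-1}$.

Take contractions $A,B$ in dimension $k-1$. Let $f\in F_0$ satisfy $BSf=0$, and let $\theta$ be a norming functional for $Sf$. The maps

$$A'(x,t)=\sqrt{1-\tfrac1k}\,Ax+\frac{tf}{\sqrt k},\qquad B'g=\Big(\sqrt{1-\tfrac1k}\,Bg,\ \frac{\theta(g)}{\sqrt k}\Big)$$

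are contractions, and $B'SA'$ is block triangular. Hence
$$V_k\ge\frac1k\Big(1-\frac1k\Big)^{k-1}\|Sf\|\,|\det BSA|.$$
Taking suprema gives $V_k\ge c_{k-1}V_{k-1}/(ek)$. $\square$

*Proof of Theorem 3:* (i) Put $k=2n+4$. By (2.4) and the two lemmas,

$$R^{\rm wor}(2n+3)\le2ek\,h_k\le2\sqrt2\,ek\,\rho_n\le16(n+2)\rho_n.$$

(ii) Put $k=\lceil\log_2n\rceil$, $l=k(k+2)$ and $m=2^l$, and define $p$ by $p'=k$. Let $S:\ell_p\to\ell_\infty^m$ select the first $m$ coordinates.

We first apply the usual trace bound for rank. Suppose $c_j(S)<1/2$. The Hahn–Banach theorem gives an $m\times m$ matrix of rank at most $j$ whose $i^{th}$ row is within $1/2$ of $e_i$ in $\ell_k^m$. Its trace is at least $m/2$, and each row has Euclidean norm at most $\frac32m^{1/2-1/k}$. The squared trace is at most the rank times the squared Hilbert–Schmidt norm, so
$$j\ge m^{2/k}/9\ge16n^2/9.$$
Hence $R^{\rm wor}(n^2)\ge1/2$.

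Now let $x=\sum\lambda_if_i$ with $\lambda$ in a simplex and $f_i\in F_0$. Define

$$\omega_j=\sum_i\lambda_i|f_i(j)|^p\qquad(1\le j\le m).\tag{6.2}$$

Each $\omega_j$ is a *linear* functional of $\lambda$. We have $\sum_j\omega_j\le1$, and $|x(j)|^p\le\omega_j$ by convexity.

Put $t=(2l+1)/(n-1)$, and call a dyadic block of coordinates heavy if its $\omega$-mass exceeds $t$. There are at most $1/t$ heavy blocks at each level. Measure the total mass, and then recursively measure the masses of both halves of each heavy block. At each heavy singleton $j$, measure $x(j)$. This takes at most $1+(2l+1)/t=n$ measurements. Every remaining coordinate satisfies

$$|x(j)|\le t^{1/p}=t\cdot t^{-1/k}\le t\,n^{1/k}\le2t.$$

Thus $\rho_n(S)\le2t=O(n^{-1}\log^2n)$.

(iii) The worst case radius is one by (2.4), and the lower bound follows from Lemma 6.1. For the upper bound put $k=m-n+\lceil\log_2m\rceil$. We may assume $k\le m$.

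Use (6.2) with $p=2$, in an orthonormal basis of the range of $S$. The $m$ cyclic intervals of $k$ coordinates have average $\omega$-mass at most $k/m$. Split this family of intervals into two nearly equal parts and measure the average mass over one part. Keep that part if its average is at most $k/m$, and keep the other part otherwise. After at most $\lceil\log_2m\rceil$ such measurements we have an interval with mass at most $k/m$.

Measure the $m-k$ coordinates of $x$ outside this interval, and estimate the others by zero. We have used at most $n$ measurements, and the squared error is at most $k/m$. $\square$

## 7. Sobolev Embeddings and the Proof of Theorem 4

We use the following known orders of widths, which rest on the work of Kashin [Ka] and Gluskin; see [V] for these parameter ranges. In case (i),

$$c_n\asymp n^{-s+1/2-1/q},\qquad d_n\asymp n^{-s}.$$

In case (ii),

$$c_n\asymp n^{-(s-1/p)p'/2},\qquad d_n\asymp n^{-s+1/p-1/2}.$$

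Together with (2.4), these give the assertions about $R^{\rm wor}$.

In both cases $\|f\|_{W^s_p}\le Ck^s\|f\|_{L_2}$ on the span of $\cos2\pi jx$, $1\le j\le k$, where $p=2$ in case (i). This is Bernstein's inequality, with interpolation for fractional $s$. Orthogonal projection onto this span is a contraction from $L_q$ to $L_2$ for $2\le q\le\infty$. Hence $h_k\ge C^{-1}k^{-s}$, and Lemma 6.1 with $m=2n+4$ gives
$$\rho_n\ge cn^{-s}.\tag{7.1}$$

Since $\rho_n\le\sigma_n\le d_n$, this proves (i).

For (ii), recall that $L_\infty$ is the range of a norm one projection in every Banach space containing it. Thus $d^a_n=d_n$, and Theorem 2 gives $\sigma_n=d_n$. It remains to prove the upper bound matching (7.1). We use the adaptive partitions of Birman and Solomyak [BS], which can be found by linear measurements in the barycenter problem.

For an interval $I$ put

$$\Phi_f(I)=\int_I\int_I\frac{|f(x)-f(y)|^p}{|x-y|^{1+sp}}\,dx\,dy,$$

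so that $\|f\|_{W^s_p}^p=\|f\|_{L_p}^p+\Phi_f([0,1])$. Sobolev's embedding theorem and scaling give

$$\sup_{x,y\in I}|f(x)-f(y)|\le C\big(|I|^{sp-1}\Phi_f(I)\big)^{1/p}.\tag{7.2}$$

Let $f=\sum\lambda_if_i$ with $\lambda\in\Delta_m$ and $f_i\in F_0$, and define $\Psi(I)=\sum_i\lambda_i\Phi_{f_i}(I)$. This is a linear functional of $\lambda$. By convexity $\Phi_f(I)\le\Psi(I)$, and the values of $\Psi$ on nonoverlapping intervals sum to at most one.

Fix an integer $J\ge1$. Starting with $I=[0,1]$, measure $\Psi(I)$ and bisect $I$ whenever
$$|I|^{sp-1}\Psi(I)>2^{-Jsp}.$$
The number of intervals of length $2^{-j}$ which are bisected is at most
$$\min\{2^j,\ 2^J2^{-(j-J)(sp-1)}\}.$$
Since $sp>1$, the procedure stops after at most $C2^J$ measurements.

On each final interval, measure one value of $f$ and use it as a constant approximation. By (7.2), the uniform error is at most $C2^{-Js}$. The constants do not depend on $m$ or on the $f_i$. Hence $\rho_n\le Cn^{-s}$. $\square$

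**Remark:** Theorem 1 is exact, as are the orders in Theorem 4. We have not determined whether the factor $\log^2n$ separating parts (i) and (ii) of Theorem 3 can be removed.
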